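\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Optimal Universal Approximation by One-Head Spiking Transformers: Sharp Timestep Bounds via Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spiking transformers with rate-coded inputs pay for precision in timesteps. Guo, Wu and Yiu state that they approximate Lipschitz permutation-equivariant maps of $n$ tokens in $[0,1]^d$ with $O(\log(1/\varepsilon))$ layers, $O(n^2d/\varepsilon^2)$ heads and $O(n^2d_k^2/\varepsilon^2)$ timesteps, where $d_k$ is the key dimension. We bring all three quantities to their optimal values. \emph{One attention layer with one softmax-free head} matches the worst-case accuracy of any algorithm that reads the same spikes, for every target and every leak (Theorem~\ref{thm:instance}). The number of timesteps needed for all $L_f$-Lipschitz targets is exactly the least $T\ge1$ with $1+\sqrt T\ge L_f\sqrt{nd}/(2\varepsilon)$ (Theorems~\ref{thm:universal} and~\ref{thm:lower}). We then go below this worst case. Suppose tokens lie in a $k$-dimensional cube of side $R$, and each output is $L_0$-Lipschitz in its own token and $L_1$-Lipschitz in the context. One head achieves error of order
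\[
\sqrt{nk/T}\,\Bigl(L_0+L_1\big/\sqrt{\min\{T,\ \ln(e+n^{2/k}/(R^2T))\}}\Bigr),
\]
and we prove a matching lower bound for the worst such cube (Theorem~\ref{thm:input}). The constants are absolute and the ambient dimension does not appear. As the sequence grows, the timestep cost of the context falls from quadratic to linear in the per-token precision.
\end{abstract}

\section{Introduction}

Self-attention underlies most current sequence models, and spiking transformers implement it with binary, event-driven neurons \cite{spikformer}. Their latency is the number of timesteps $T$, and their energy use is governed by the number of spikes. An approximation theory for these models should determine both.

Guo, Wu and Yiu \cite{guo} began such a theory. Their universal approximation theorem imitates a conventional transformer component by component, using spike circuits for exponentials, normalization and ReLU. They also state spike-count lower bounds and calibrate a timestep rule based on effective dimension. \textbf{Their upper and lower bounds do not meet.} Must depth and head count grow with the precision? What is the true number of timesteps? Is the $1/\varepsilon^2$ law unavoidable?

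We answer these questions with four contributions. As in \cite{guo}, the width is unrestricted.

\textbf{(C1) Universal Approximation with One Head:} A single spiking attention head, surrounded by a fixed number of feedforward spiking layers, computes every equivariant function of the input spike counts exactly. It is therefore optimal for each individual target (Theorems~\ref{thm:instance} and~\ref{thm:universal}).

\textbf{(C2) Exact Timesteps and Tight Spike Counts:} We determine the worst-case number of timesteps exactly, and the total spike count up to a factor depending only on the leak (Theorem~\ref{thm:lower}, Corollary~\ref{cor:spikes}). Table~\ref{tab:compare} gives the comparison.

\textbf{(C3) Sharp Input-Dependent Bounds:} We determine the optimal error in terms of sequence length and effective dimension, with absolute constants (Theorem~\ref{thm:input}). This is the technical core of the paper.

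\textbf{(C4) A Proved Design Rule:} Inverting this error gives the optimal order of $T$ and shows when the quadratic law can be beaten (Theorem~\ref{thm:design}).

\begin{table}[h]
\caption{Resources for Frobenius error $\varepsilon\le L_f$ on $L_f$-Lipschitz equivariant targets.}
\label{tab:compare}
\centering
\begin{tabular}{lcc}
\toprule
 & Stated in \cite{guo} & This paper (optimal)\\
\midrule
Attention layers & $O(\log(1/\varepsilon))$ & $1$\\
Heads & $O(n^2d/\varepsilon^2)$ & $1$\\
Timesteps & $O(n^2d_k^2/\varepsilon^2)$ & $\max\{1,\lceil (L_f\sqrt{nd}/(2\varepsilon)-1)_+^2\rceil\}$\\
Total spikes & $\Omega(L_f^2nd/\varepsilon^2)$ & $\Theta(L_f^2n^2d^2/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{SNN Expressivity.} Nguyen et al.\ \cite{nguyen} prove universality of discrete-time spiking networks with $T=1$ when analog inputs are injected directly. That setting has no encoding noise. Hundrieser et al.\ \cite{hundrieser} prove representation theorems for functions of spike trains. Our question is the cost of rate coding in an attention architecture.

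\textbf{Transformer Theory.} Yun et al.\ \cite{yun} established universality, and Kajitsuka and Sato \cite{kajitsuka} showed that one softmax head suffices. We follow their scheme of quantizing, identifying the context and looking up the answer. Summing token features to identify a multiset comes from Deep Sets \cite{deepsets} and Sumformer \cite{sumformer}. Separate Lipschitz conditions for token and context appear in \cite{furuya}. Here the scheme must run on leaky neurons, with binary queries, keys, values and attention outputs.

\textbf{Spiking Transformers.} Spiking self-attention is due to \cite{spikformer}. The closest work is \cite{guo}, whose neuron and attention equations we use. None of our proofs depends on its results. Yuan et al.\ \cite{yuan} later bounded the number of interaction traces that spike-driven transformers can realize, which is a question of capacity rather than approximation error.

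\textbf{Populations of Parameters.} The constant in (C2) comes from the minimax binomial estimator of Hodges and Lehmann \cite{hodges}. Contribution (C3) is related to learning the biases of $n$ coins from $T$ tosses each. In $1$-Wasserstein distance, Tian, Kong and Valiant \cite{tian} obtain error $O(1/T)$ for sufficiently large $n$, also in several dimensions. On the line, Vinayak et al.\ \cite{vinayak} obtain the rate $1/\sqrt{T\log n}$ for $\log n\lesssim T\lesssim n^{2/9-\epsilon}$, and Lee and Kennedy \cite{lee} find a refined logarithmic factor for smooth densities. Our bounds hold in $2$-Wasserstein distance, cover all $n,k,T$ with absolute constants, and are already tight for a single scalar functional. We borrow localization by sample splitting from Han, Jiao and Weissman \cite{han}, band-limited deconvolution from the classical literature \cite{fan}, and moment-matching priors from \cite{lepski,vinayak}.

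\section{Preliminaries}

\subsection{Notation}

An input $X\in[0,1]^{n\times d}$ has rows (tokens) $x_i$ and token distribution $\mu_X=\frac1n\sum_i\delta_{x_i}$. We write $|\cdot|$ for the Euclidean norm, $W$ for the $2$-Wasserstein distance and $\mathrm{TV}$ for total variation distance. The letters $C,c$ denote positive absolute constants that may change between occurrences. A ball of radius $r$ in $\R^k$ has volume at most $(2\pi er^2/k)^{k/2}$.

\subsection{Spiking Neuron Model}

Fix any leak $\beta\in(0,1)$. A Leaky Integrate-and-Fire (LIF) neuron with current $I_t$ starts from $u_0=s_0=0$ and obeys
\[
u_t=\beta u_{t-1}+I_t-v_{\rm th}s_{t-1},\qquad s_t=\one[u_t\ge v_{\rm th}].
\]
For $v_{\rm th}=1$ this unrolls to
\begin{equation}\label{eq:unroll}
u_t=\sum_{r\le t}\beta^{t-r}I_r-\sum_{r<t}\beta^{t-r-1}s_r .
\end{equation}

\begin{definition}[Rate Encoding and Error]
Each entry $X_{ij}$ emits $T$ Bernoulli$(X_{ij})$ spikes, all independent. The matrix of spike counts is $Y$. A \emph{decoder} $\hat f$ is any function of the input spikes, possibly randomized. Its \emph{error} for a target $f$ on a domain $\K$ is
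$\sup_{X\in\K}(\E\|\hat f-f(X)\|_F^2)^{1/2}$.
\end{definition}

This is the encoding behind the Chernoff and variance arguments of \cite{guo}. Every spike tensor has positive probability under every interior $X$, so guarantees must be in expectation or in probability.

\subsection{Spiking Self-Attention}

A \emph{token-wise layer} applies the same LIF neurons to each token. Their currents are time-independent affine functions of that token's spikes in the preceding layer at the same step. A head has three such layers in parallel, with spikes $S^Q,S^K,S^V$. It feeds the current
\begin{equation}\label{eq:ssa}
\Bigl(\frac1T\sum_{t=1}^T S^Q_t(S^K_t)^\top\Bigr)\Bigl(\frac1T\sum_{t=1}^TS^V_t\Bigr)
\end{equation}
entrywise to its output neurons at step $T$, when the averages become available.

\begin{definition}[One-Head Network]
A one-head network consists of seven token-wise layers, one head, one further token-wise layer, and a token-wise linear readout of spike counts. All neurons have leak $\beta$. The thresholds of the head's output neurons may depend on the channel, and all other thresholds equal $1$.
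\end{definition}

Our queries, keys and values will be silent before step $T$. The results therefore also hold when \eqref{eq:ssa} is replaced by the scaled per-step product $S^Q_t(S^K_t)^\top S^V_t$ of \cite{spikformer}.

\subsection{Regularity Conditions}

Targets are maps $f:[0,1]^{n\times d}\to\R^{n\times d}$ with rows $f_i$. We call $f$ \emph{equivariant} if $f(PX)=Pf(X)$ for all permutation matrices $P$. The Lipschitz constant $L_f$ refers to the Frobenius norm.

\begin{definition}[Token and Context Regularity]
The class $\F(L_0,L_1)$ consists of the targets such that, for all $X,X',i,j$,
\[
|f_i(X)-f_j(X')|\le L_0|x_i-x'_j|+L_1W(\mu_X,\mu_{X'}).
\]
\end{definition}

These targets are equivariant, with $L_f\le L_0+L_1$. The case $L_0=0$ describes pooled outputs, such as class scores. Conversely, every $L_f$-Lipschitz equivariant map lies in $\F(2L_f,3\sqrt nL_f)$. To see this, permute $X'$ so that its distance from $X$ is $\sqrt n\,W$, where $W=W(\mu_X,\mu_{X'})$. Then swap $x_j'$ into row $i$, which moves the matrix by at most $\sqrt2(\sqrt n\,W+|x_i-x_j'|)$.

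\section{Universal Approximation with One Spiking Head}

A leaky neuron weights early and late spikes differently, so it does not count them. We first build an exact counter of constant depth that emits few spikes.

By \eqref{eq:unroll}, a neuron that receives a spike train with weight $1/\beta$ reproduces that train. We may therefore use connections that skip layers, at the cost of a constant factor in spikes.

\begin{lemma}[One-Shot Clocks]\label{lem:clock}
Three token-wise layers emitting $O(T)$ spikes produce neurons $c^1,\dots,c^T$ with $c^\tau_t=\one[t=\tau]$. Using them, any prescribed offsets $B(1),\dots,B(T)$ can be added to the right side of \eqref{eq:unroll} for a neuron in a later layer.
\end{lemma}

\begin{proof}
A neuron $a$ with constant current $1$ has $a_1=1$ and $a_2=0$. Give a neuron $p$ the current $1-T\beta^{-T}(1-a_t)$. It fires at $t=1$. For $2\le t\le T$ its potential is at most $t-T\beta^{t-2-T}<0$.

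Put $\gamma=\beta^T$. Give $c^\tau$ the bias $(1-\beta)(1+\gamma)$, and choose its weight from $p$ so that $u_1=1+\gamma-\gamma\beta^{1-\tau}$. Up to its first spike, $u_t=1+\gamma-\gamma\beta^{t-\tau}$, so that spike occurs at $t=\tau$. For $\tau<t\le T$ we have $u_t\le1+\gamma-\beta^{t-\tau-1}<1$.

Finally, weights $B(\tau)-\beta B(\tau-1)$ from $c^\tau$, with $B(0)=0$, telescope to $B(t)$ in \eqref{eq:unroll}.
\end{proof}

In particular, we can \emph{silence} a neuron at a chosen step by making $B(t)$ sufficiently negative. Unspecified offsets are zero.

\begin{lemma}[Exact Counting with Leaky Neurons]\label{lem:count}
Seven token-wise layers emitting $O_\beta(dT)$ spikes per token produce neurons indexed by $b\in\{0,\dots,T\}^d$ with the following behavior. At token $i$, neuron $b=Y_i$ fires at step $T$, and there are no other spikes in this layer.
\end{lemma}

\begin{proof}
Layers 1--3 hold the clocks. Choose an integer $\kappa$ with $\beta^\kappa<1-\beta$, so that $\beta/(1-\beta^\kappa)<1$. Let $(\sigma_t)$ be one input train.

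\textbf{Layer 4 (Masks):} For each residue $j$ modulo $\kappa$, take a neuron $s^j$ with current $\sigma_t/\beta$. Silence it when $t\equiv j$, and set $B(t)=1-1/\beta$ otherwise. We claim $s^j_t=\sigma_t\one[t\not\equiv j]$. If this holds before a step $t\not\equiv j$, then \eqref{eq:unroll} gives
\[
u_t=1+\frac1\beta\Bigl(\sigma_t-1+\sum_{r<t,\ r\equiv j}\beta^{t-r}\sigma_r\Bigr).
\]
The sum lies in $[0,1)$, so the neuron fires exactly when $\sigma_t=1$.

\textbf{Layer 5 (Gates):} For each $\tau$, take $j\equiv\tau$ and give a neuron $g^\tau$ the current $\sigma_t-s^j_t=\sigma_t\one[t\equiv\tau]$. Silence it at all $t\ne\tau$. Its potential at step $\tau$ is $\sigma_\tau$ plus a number in $[0,1)$. Hence $g^\tau_t=\sigma_\tau\one[t=\tau]$.

\textbf{Layer 6 (Counts):} For $1\le j\le T$, take a neuron with current $\frac1j\sum_\tau\beta^{\tau-T}g^\tau_t$, silenced before step $T$. Its final potential is $\frac1j\sum_\tau\sigma_\tau$, so it fires exactly when the count is at least $j$.

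\textbf{Layer 7 (One-Hot Code):} Neuron $b$ receives weight $+1$ from the $j$th count neuron of coordinate $l$ if $j\le b_l$, and weight $-1$ otherwise. With $B(T)=1-\sum_lb_l$, its potential is zero before step $T$ and $1-\|Y_i-b\|_1$ at step $T$.

Layers 4--6 emit at most $(\kappa+2)T$ spikes per coordinate, apart from copies.
\end{proof}

\begin{lemma}[Exact Equivariant Computation]\label{lem:exact}
For every equivariant $\Phi:\{0,\dots,T\}^{n\times d}\to\R^{n\times d}$, some one-head network outputs $\Phi(Y)$ on every spike tensor. It emits $O_\beta(ndT+n^2)$ spikes.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Queries, Keys and Values):} Start from Lemma~\ref{lem:count}. Let the queries and keys each consist of one neuron that sums the one-hot code, together with $n$ copies of that code. The score of tokens $i,i'$ at step $T$ is then $1+n\one[Y_i=Y_{i'}]$. Index the value channels by $(b,j,\sigma)$ with $1\le j\le n$ and $\sigma\in\{0,1\}$, and let each copy one-hot neuron $b$.

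\textbf{Step 2 (Attention Output):} Let $N_b$ be the number of rows of $Y$ equal to $b$. At token $i$, channel $(b,j,\sigma)$ receives the current $T^{-2}N_b(1+n\one[Y_i=b])$. Give it the threshold $T^{-2}j(n+1)^\sigma$.

If $b\ne Y_i$, the channels that fire are $(b,j,0)$ for $j\le N_b$. If $b=Y_i$, they are all $(b,j,0)$, together with $(b,j,1)$ for $j\le N_b$. The firing set at token $i$ is thus nonempty, has at most $2n$ elements, and determines both $Y_i$ and $(N_b)_b$. By equivariance, it determines row $i$ of $\Phi(Y)$.

\textbf{Step 3 (Lookup):} For each possible firing set $A$, take a neuron with weight $1/|A|$ on $A$ and $-1$ elsewhere. It fires exactly when the firing set is $A$. Let its readout vector be the corresponding row of $\Phi$. The three steps add $O(n)$ spikes per token.
\end{proof}

\begin{theorem}[Optimality for Every Target]\label{thm:instance}
Let $f$ be equivariant and let $\K$ be closed under row permutations. For every $T$ and every decoder, some one-head network with the same $T$ and $O_\beta(ndT+n^2)$ spikes has no larger error for $f$ on $\K$.
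\end{theorem}

\begin{proof}
Assume that the decoder $\hat f$ has finite error. Given $Y=y$, the spike tensor is uniform among tensors with those counts, whatever $X$ is. So $\Phi_0(y)=\E[\hat f\mid Y=y]$ does not depend on $X$. Set $\Phi_0(y)=0$ for counts that cannot occur on $\K$. By Jensen's inequality, $\Phi_0(Y)$ has no larger error than $\hat f$.

The map $\Phi(y)=\frac1{n!}\sum_PP^{-1}\Phi_0(Py)$ is equivariant. Moreover,
\[
\|P^{-1}\Phi_0(PY)-f(X)\|_F=\|\Phi_0(PY)-f(PX)\|_F,
\]
and $PY$ is distributed as the count matrix of $PX\in\K$. By convexity, $\Phi(Y)$ has no larger error either. Apply Lemma~\ref{lem:exact}.
\end{proof}

A spiking transformer of any depth and head count is a decoder. Further layers, further heads and softmax circuits therefore cannot reduce the error.

\begin{theorem}[Optimal Universal Approximation]\label{thm:universal}
Let $f$ be equivariant and $L_f$-Lipschitz. For every $T$, some one-head network with $O_\beta(ndT+n^2)$ spikes has error at most
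\begin{equation}\label{eq:exact}
\frac{L_f\sqrt{nd}}{2(1+\sqrt T)}
\end{equation}
on $[0,1]^{n\times d}$. If $T\ge L_f^2(nd+\ln(1/\delta))/\varepsilon^2$, some one-head network satisfies $\|\hat f-f(X)\|_F\le\varepsilon$ with probability at least $1-\delta$ at every $X$.
\end{theorem}

\begin{proof}
Let $\hat X_{ij}=(Y_{ij}+\sqrt T/2)/(T+\sqrt T)$, the estimator of \cite{hodges}. At $X_{ij}=x$ its mean squared error is
\[
\frac{Tx(1-x)+T(1/2-x)^2}{(T+\sqrt T)^2}=\frac1{4(1+\sqrt T)^2}.
\]
Apply Lemma~\ref{lem:exact} to $\Phi(Y)=f(\hat X)$.

For the second claim take $\Phi(Y)=f(Y/T)$. By Hoeffding's lemma, each entry $Z$ of $Y/T-X$ satisfies $\E e^{\lambda Z}\le e^{\lambda^2/(8T)}$. Averaging over $\lambda\sim N(0,2T)$ gives $\E e^{TZ^2}\le\sqrt2$. Hence $\E\exp(T\|Y/T-X\|_F^2)\le e^{nd}$, and Markov's inequality finishes the proof.
\end{proof}

For $n\ge2$ the attention layer cannot be removed, since a token-wise network cannot approximate the mean of the tokens.

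\section{Timestep and Spike-Count Lower Bounds}

Let $a\in(0,1)^d$ be a token with spikes $s_{jt}$, and put $v_j=a_j(1-a_j)$ and $\chi_{jt}=(s_{jt}-a_j)/\sqrt{v_j}$. Under $a$, products of distinct $\chi_{jt}$ form an orthonormal basis. The likelihood ratio of a token $a+\delta$ with respect to $a$ is
\begin{equation}\label{eq:lr}
\prod_{j,t}\bigl(1+\delta_j\chi_{jt}/\sqrt{v_j}\bigr).
\end{equation}

\begin{lemma}[Likelihood Expansion]\label{lem:lr}
Let $a\in[1/4,3/4]^d$, and let $G_p(\delta)$ be the part of \eqref{eq:lr} that is homogeneous of degree $p$ in $\delta$. The $G_p$ are orthogonal, and $\E_aG_p(\delta)^2\le(6T|\delta|^2)^p/p!$.
\end{lemma}

\begin{proof}
Different $G_p$ involve different basis elements. By orthonormality, $\E_aG_p^2$ is the $p$th elementary symmetric polynomial of the numbers $\delta_j^2/v_j$, each repeated $T$ times. This is at most the $p$th power of their sum divided by $p!$. Finally, $1/v_j\le6$.
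\end{proof}

A \emph{$k$-cube of side $R$} is a set $\{x_0+Uz:z\in[0,R]^k\}$, where $U\in\R^{d\times k}$ has orthonormal columns.

\begin{theorem}[Timestep Lower Bound]\label{thm:lower}
Let $f(X)=L_fX$.

(a) On $[0,1]^{n\times d}$, every decoder has error at least \eqref{eq:exact}.

(b) If $Q\subset[1/4,3/4]^d$ is a $k$-cube of side at least $1/2$, every decoder has error at least $L_f\sqrt{nk/T}/400$ on $Q^n$.
\end{theorem}

\begin{proof}
By scaling, take $L_f=1$.

(a) Draw the entries of $X$ independently from Beta$(\sqrt T/2,\sqrt T/2)$. The posterior mean is the estimator $\hat X$ above. It minimizes the average squared error, and its risk is constant.

(b) Put $h=1/(100\sqrt T)$. Draw the $nk$ cube coordinates of the tokens independently and uniformly from $\{0,h\}$. By Lemma~\ref{lem:lr}, changing one coordinate changes the spike law by at most $\frac12(e^{6Th^2}-1)^{1/2}\le\frac12$ in total variation. So any estimate of that coordinate errs by at least $h/2$ with probability at least $1/4$. Summing over coordinates gives mean squared error at least $nkh^2/16$.
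\end{proof}

Part (a) and Theorem~\ref{thm:universal} give the exact timestep count in Table~\ref{tab:compare}.

\begin{corollary}[Tight Spike Count]\label{cor:spikes}
Let $\varepsilon\le L_f$ and $\K=[1/4,3/4]^{n\times d}$. For the worst $L_f$-Lipschitz equivariant target, the expected number of spikes needed for error $\varepsilon$, input spikes included, is $\Theta_\beta(L_f^2n^2d^2/\varepsilon^2)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower}(b) forces $T\ge cL_f^2nd/\varepsilon^2$, and the input emits at least $ndT/4$ spikes in expectation. Theorem~\ref{thm:universal} gives the upper bound, because $n^2\le L_f^2n^2d^2/\varepsilon^2$.
\end{proof}

In terms of the per-entry error $\eta=\varepsilon/\sqrt{nd}$, this count is $\Theta_\beta(L_f^2nd/\eta^2)$. Under that normalization, the corollary establishes the expression proposed in \cite{guo} as a worst-case bound and shows that it is attained.

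\section{Input-Dependent Bounds}

\begin{definition}[Effective Dimension]
A token set $\Omega\subset[0,1]^d$ has \emph{effective dimension $k$ and size $R\ge1$} if it lies in a $k$-cube of side $R$. It is \emph{full} if it also contains a $k$-cube of side $R/2$ lying in $[1/4,3/4]^d$, called its inner cube.
\end{definition}

For example, $[\rho,1-\rho]^d$ with $0\le\rho\le1/4$ is full, with $k=d$ and $R=1$. Throughout this section,
\[
\Lambda=\ln\Bigl(e+\frac{n^{2/k}}{R^2T}\Bigr).
\]

The first lemma says that rate-coding noise can be inverted as if it were Gaussian noise of variance $O(1/t)$. The price is a blur of variance only $O(1/t^2)$. The second-moment bound has no prefactor, and this is what removes the ambient dimension later.

\begin{lemma}[Deconvolution of a Spike Count]\label{lem:deconv}
For each $t\ge1$ there are real random variables $Z_x$, $x\in[0,1]$, and a function $g(y,\theta)$, continuous in $\theta\in\R$, with the following properties. We have $\E Z_x=x$ and $\operatorname{Var}Z_x\le\pi^2/t^2$. For $y\sim\mathrm{Bin}(t,x)$,
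\[
\E g(y,\theta)=\E e^{\ii\theta Z_x},\qquad \E|g(y,\theta)|^2\le e^{C\theta^2/t}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (The Blur):} Let $\psi$ have the Fej\'er--Korovkin density on the circle, proportional to $|\sum_{j=0}^tb_je^{\ii j\psi}|^2$ with $b_j=\sin\frac{(j+1)\pi}{t+2}$. This density is an even trigonometric polynomial of degree $t$. Put $\alpha=\cos\frac\pi{t+2}\ge\frac12$. Since $b_{j-1}+b_{j+1}=2\alpha b_j$ and $b_{-1}=b_{t+1}=0$, we have $\E e^{\ii\psi}=\alpha$. For $x=(1+\cos\zeta)/2$ set
\[
Z_x=\frac12+\frac{\cos(\zeta+\psi)}{2\alpha}.
\]
Then $\E Z_x=x$ and $\operatorname{Var}Z_x\le\E|e^{\ii\psi}-\alpha|^2=1-\alpha^2\le\pi^2/t^2$.

The function $F(\zeta)=\E\exp\bigl(\ii\theta(\frac12+\frac{\cos(\zeta+\psi)}{2\alpha})\bigr)$ is the convolution of an even function with the density. It is therefore an even trigonometric polynomial of degree at most $t$. So $F(\zeta)=P((1+\cos\zeta)/2)$ for a polynomial $P$ of degree at most $t$. Both sides are entire, so the identity holds for complex $\zeta$ too. Define $g$ by the Bernstein expansion
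\[
P(x)=\sum_{y=0}^t g(y,\theta)\binom tyx^y(1-x)^{t-y}.
\]
This gives unbiasedness and continuity in $\theta$.

\textbf{Step 2 (Second Moment):} By continuity we may assume $0<x<1$ and $\theta\neq0$. Put $v=x(1-x)$ and write $P(x+\sqrt v\,w)=\sum_{j\le t}a_jw^j$. By \eqref{eq:lr} and symmetry, the coefficient of $g$ on each product of $j$ variables $\chi$ is $a_j/\binom tj$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E|g(y,\theta)|^2=\sum_{j=0}^t|a_j|^2\Big/\binom tj .
\end{equation}
Here $|a_0|\le1$ and $|a_1|=|F'(\zeta)|\le|\theta|$.

\textbf{Step 3 (Complex Growth):} For complex $w$, write $z=x+\sqrt v\,w=(1+\cos\zeta')/2$. Then
\[
\cosh(\operatorname{Im}\zeta')=|z|+|1-z|
\le\frac{|z|^2+x^2}{2x}+\frac{|1-z|^2+(1-x)^2}{2(1-x)}=1+\frac{|w|^2}2 .
\]
Hence $|\operatorname{Im}\cos(\zeta'+\psi)|\le\sinh|\operatorname{Im}\zeta'|\le|w|+|w|^2/2$. The formula for $F$ yields
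\begin{equation}\label{eq:growth}
|P(x+\sqrt v\,w)|\le\exp\bigl(|\theta|(|w|+|w|^2/2)\bigr).
\end{equation}

\textbf{Step 4 (Summation):} If $|\theta|\ge t/30$, then \eqref{eq:growth} on the unit circle gives $\sum_j|a_j|^2\le e^{3|\theta|}\le e^{90\theta^2/t}$.

If $|\theta|<t/30$ and $j\ge2$, apply Cauchy's estimate at radius $\min\{j/|\theta|,\sqrt{j/|\theta|}\}$, where \eqref{eq:growth} is at most $e^{3j/2}$. With $\binom tj\ge(t/j)^j$ we get
\[
|a_j|^2\Big/\binom tj\le\Bigl(\frac{e^3\theta^2}{jt}\Bigr)^j+\Bigl(\frac{e^3|\theta|}t\Bigr)^j .
\]
Since $j^j\ge j!$ and $e^3/30<0.7$, the sum \eqref{eq:parseval} is at most $\exp(e^3\theta^2/t)+C\theta^2/t^2\le e^{C\theta^2/t}$.
\end{proof}

\begin{lemma}[Recovering the Token Distribution]\label{lem:cloud}
Fix $x_0\in\R^d$ and $U\in\R^{d\times k}$ with orthonormal columns. There is a compactly supported probability measure $\hat\mu$, computed from the input spikes, with the following property. Whenever all $z_i=U^\top(x_i-x_0)$ lie in $[0,R]^k$, the measure $\mu=\frac1n\sum_i\delta_{z_i}$ satisfies
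\[
\E W(\hat\mu,\mu)^2\le\frac{Ck}{T\min\{T,\Lambda\}} .
\]
\end{lemma}

\begin{proof}
The plug-in estimates $\hat z_i=U^\top(Y_i/T-x_0)$ satisfy
\begin{equation}\label{eq:plugin}
\E|\hat z_i-z_i|^2\le k/(4T).
\end{equation}
Their empirical measure suffices when $\min\{T,\Lambda\}\le C_2$, where $C_2\ge3$ is an absolute constant fixed in Step 3. Otherwise put
\[
t=\lfloor T/2\rfloor,\qquad m=\min\{T,\Lambda\}/C_2\in[1,t],\qquad D=\sqrt{tm},\qquad r=\sqrt{mk/t}.
\]

\textbf{Step 1 (Coarse Labels):} Take a grid on $[0,R]^k$ with spacing at most $1/\sqrt t$ and $J\le(3R\sqrt t)^k$ points. Let the label $a_i$ be a grid point nearest to the plug-in estimate formed from the first $t$ steps. By Hoeffding's lemma, each coordinate of the error of that estimate is sub-Gaussian with variance proxy $1/(4t)$. Therefore
\begin{equation}\label{eq:fourth}
\E|a_i-z_i|^4\le Ck^2/t^2 .
\end{equation}
Also $n^{2/k}/(R^2T)=e^\Lambda-e\ge e^{C_2m}/2$, so $J/n\le(18e^{-C_2m})^{k/2}$.

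\textbf{Step 2 (Unbiased Density Estimates):} Let $Z_i\in\R^d$ have independent coordinates $Z_{X_{ij}}$ from Lemma~\ref{lem:deconv}. Independently, let $N_i\in\R^k$ have independent coordinates with density proportional to $(\sin(u/4)/u)^4$. These have mean zero, finite variance, and characteristic function supported in $[-1,1]$. Both vectors are auxiliary and independent of the spikes. The vector $V_i=U^\top(Z_i-x_0)+N_i/D$ has a density $q_i$, and
\begin{equation}\label{eq:blur}
\E|V_i-z_i|^2\le\pi^2k/t^2+Ck/D^2\le Ck/(tm).
\end{equation}
Its characteristic function is
\[
\varphi(\xi)\prod_{j=1}^d\E e^{\ii(U\xi)_jZ_{ij}},
\]
where $\varphi$ is known, bounded by $1$ in modulus, and supported in $[-D,D]^k$.

Replace the $j$th factor by $g(Y'_{ij},(U\xi)_j)$, where $Y'$ counts the spikes in steps $t+1,\dots,2t$. Let $\hat q_i$ be the real part of the inverse Fourier transform. By independence, $\E\hat q_i=q_i$. Since $\sum_j(U\xi)_j^2=|\xi|^2\le kD^2$, Lemma~\ref{lem:deconv} and Plancherel's identity give $\E\|\hat q_i\|_2^2\le D^ke^{Ckm}$.

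\textbf{Step 3 (Averaging within a Label):} Condition on the labels, which are independent of $Y'$. For a grid point $a$, let $n_a$ be the number of tokens with label $a$. Let $q^a$ and $\hat q^a$ be the sums of their $q_i$ and $\hat q_i$. Let $B_a$ be the ball of radius $r$ about $a$, and put $\eta_a=\int_{B_a}|\hat q^a-q^a|$.

We have $\operatorname{vol}(B_a)D^k\le(2\pi e)^{k/2}m^k$. Independence across tokens and Cauchy--Schwarz give $\E\eta_a\le\sqrt{n_a}\,e^{C_1km}$, where $C_1$ does not depend on $C_2$. As $\sum_a\sqrt{n_a}\le\sqrt{Jn}$, we can fix $C_2$ so large that
\begin{equation}\label{eq:eta}
\frac1n\sum_a\E\eta_a\le e^{C_1km}(18e^{-C_2m})^{k/4}\le e^{-2m}\le m^{-2}.
\end{equation}

\textbf{Step 4 (The Estimator):} Let $\nu_a$ have density $q^a$ on $B_a$, plus an atom at $a$ that brings its mass to $n_a$. To define $\hat\nu_a$, take the positive part of $\hat q^a$ on $B_a$. Scale it down to mass $n_a$ if its mass is larger, and place any missing mass at $a$. Set $\nu=\frac1n\sum_a\nu_a$ and $\hat\mu=\frac1n\sum_a\hat\nu_a$.

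Taking the positive part does not increase the $L^1$ error, and the scaling adds at most $\eta_a$. So the densities of $\nu_a$ and $\hat\nu_a$ differ by at most $2\eta_a$ in $L^1$, and their atoms differ by at most $2\eta_a$. One measure is thus obtained from the other by moving mass at most $2\eta_a$ within $B_a$. By \eqref{eq:eta},
\[
\E W(\hat\mu,\nu)^2\le8r^2m^{-2}=8k/(tm).
\]

\textbf{Step 5 (Truncation Error):} Let $V_i'=V_i$ if $V_i\in B_{a_i}$, and $V_i'=a_i$ otherwise. Given the labels, $\nu$ is the average of the laws of the $V_i'$. If $V_i\notin B_{a_i}$, then either $|a_i-z_i|\le|V_i-z_i|$ or $|a_i-z_i|>r/2$. In all cases,
\[
|V_i'-z_i|^2\le|V_i-z_i|^2+4|a_i-z_i|^4/r^2 .
\]
By \eqref{eq:fourth} and \eqref{eq:blur}, $\E W(\nu,\mu)^2\le Ck/(tm)$. The triangle inequality completes the proof.
\end{proof}

For the converse we need two families of inputs that differ in a constant fraction of their coordinates, yet produce similar spikes. The next lemma combines the Gilbert--Varshamov argument with the coset construction familiar from wiretap coding \cite{ozarow}. We apply it twice, first to the coordinates of a token and then to groups of tokens.

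\begin{lemma}[Distant Codes with Equal Low-Order Moments]\label{lem:code}
For every $N\ge1$ there are distributions $\lambda_0,\lambda_1$ on $\{0,1\}^N$ whose supports have Hamming distance greater than $N/10$, with the following property. For any probability measures $P_{j,0},P_{j,1}$,
\[
\E_{\sigma\sim\lambda_0}\bigotimes_jP_{j,\sigma_j}-\E_{\sigma\sim\lambda_1}\bigotimes_jP_{j,\sigma_j}
=\sum_{|A|>N/10}c_A\bigotimes_{j\in A}\frac{P_{j,0}-P_{j,1}}2\bigotimes_{j\notin A}\frac{P_{j,0}+P_{j,1}}2 ,
\]
where $A$ ranges over subsets of $\{1,\dots,N\}$ and $|c_A|\le2$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $N/10$ has $V\le2^{0.47N}$ points, by the entropy bound. Let $E$ be a maximal linear code whose nonzero words have weight greater than $N/10$. By maximality, the balls about $E$ cover $\{0,1\}^N$. Hence $|E^\perp|=2^N/|E|\le V$. Since $V^2<2^N$, some word $v$ has distance greater than $N/10$ from $E^\perp$.

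Let $\lambda_0$ and $\lambda_1$ be uniform on $E^\perp$ and $v+E^\perp$. Expand each $P_{j,\sigma_j}$ as the half-sum plus $(-1)^{\sigma_j}$ times the half-difference. Under either distribution, the mean of $\prod_{j\in A}(-1)^{\sigma_j}$ vanishes unless $\one_A\in E$. The terms with $A=\emptyset$ cancel.
\end{proof}

\begin{theorem}[Sharp Input-Dependent Approximation]\label{thm:input}
Let $\Omega$ have effective dimension $k$ and size $R$. For $n,T\ge1$ put
\[
\Delta(T)=\sqrt{\frac{nk}T}\Bigl(L_0+\frac{L_1}{\sqrt{\min\{T,\Lambda\}}}\Bigr).
\]

(a) For every $f\in\F(L_0,L_1)$, some one-head network with $O_\beta(ndT+n^2)$ spikes has error at most $C\Delta(T)$ on $\Omega^n$. More generally, let $\Pi$ project each token orthogonally onto the affine span of the enclosing cube. On the inputs whose projected tokens lie in that cube and which satisfy $\|X-\Pi X\|_F\le\delta$, error $C\Delta(T)+2(L_0+L_1)\delta$ is achievable.

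(b) Suppose that $\Omega$ is full, and that either $\Lambda\le T$ or the inner cube is axis-parallel. Then for some $f\in\F(L_0,L_1)$, every decoder has error at least $c\Delta(T)$ on $\Omega^n$.

In particular, for $\Omega=[0,1]^d$ the optimal error is $\Theta(\Delta(T))$, with $k=d$ and $R=1$, for all values of $n,d,T,L_0,L_1$.
\end{theorem}

\begin{proof}[Proof of (a)]
Map $\hat z_i$ and $\hat\mu$ from Lemma~\ref{lem:cloud} into $\R^d$ by $z\mapsto x_0+Uz$. Call the results $\hat x_i$ and, again, $\hat\mu$. For each $i$, choose $X'\in[0,1]^{n\times d}$ and $j$ to minimize
\[
L_0|x_j'-\hat x_i|+L_1W(\mu_{X'},\hat\mu),
\]
and output $f_j(X')$ in row $i$. The pair $(X,i)$ is a competitor, so the error in row $i$ is at most $2L_0|x_i-\hat x_i|+2L_1W(\mu_X,\hat\mu)$.

We have $W(\mu_X,\mu_{\Pi X})\le\delta/\sqrt n$. Minkowski's inequality, \eqref{eq:plugin} and Lemma~\ref{lem:cloud} now give the stated error for this decoder. The domain is closed under row permutations, so Theorem~\ref{thm:instance} converts the decoder into a one-head network.
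\end{proof}

\begin{proof}[Proof of (b)]
It suffices to obtain the two terms of $\Delta(T)$ separately. Theorem~\ref{thm:lower}(b), applied to $L_0X$, gives the first. For the second, use the coordinates $[0,R/2]^k$ of the inner cube and set
\[
\ell=\begin{cases}\lceil400\Lambda\rceil&\text{if }\Lambda\le T,\\ T+1&\text{if }\Lambda>T,\end{cases}
\qquad h=\frac1{100\sqrt{\ell T}},\qquad w=\ell h .
\]
Then $\ell\le401\min\{T,\Lambda\}$ and $w\le1/4\le R/4$.

\textbf{Step 1 (One Token):} For $s\in\{0,1\}$, let $\pi_s$ be the law of $hB$, where $B\sim\mathrm{Bin}(\ell,1/2)$ is conditioned on having parity $s$. The difference $\pi_0-\pi_1$ is a multiple of an $\ell$th finite difference, so it annihilates polynomials of degree below $\ell$.

Using Lemma~\ref{lem:code} with $N=k$, put $\nu_s=\E_{\sigma\sim\lambda_s}\bigotimes_j\pi_{\sigma_j}$. These measures live on $[0,w]^k$, and their supports are at distance at least $h\sqrt{k/10}$. The difference $\nu_0-\nu_1$ annihilates a monomial unless more than $k/10$ of its exponents are at least $\ell$.

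Fix $a\in[0,R/4]^k$. Let $\tau_1$ be the total variation distance between the spike laws of the token $a+\xi$ under $\xi\sim\nu_0$ and under $\xi\sim\nu_1$. In Lemma~\ref{lem:lr}, all terms with $p\le\ell k/10$ cancel. For $p>\ell k/10$, the bounds $|\xi|^2\le kw^2$ and $p!\ge(p/e)^p$ give $\E_aG_p^2\le(60e/10^4)^p\le4^{-p}$. Therefore
\[
\tau_1\le\sum_{p>\ell k/10}2^{-p}\le2^{1-\ell k/10}.
\]
If $\Lambda>T$, the cube is axis-parallel. Then \eqref{eq:lr} has degree at most $T<\ell$ in each $\xi_j$, and so $\tau_1=0$.

\textbf{Step 2 (Groups of Tokens):} Take a maximal $2w\sqrt k$-separated set of anchors in $[0,R/4]^k$. Comparing volumes, its size $M_0$ satisfies
\[
M_0\ge(R/(34w))^k\ge(R^2T/\ell)^{k/2}.
\]
Keep $M=\min\{n,M_0\}$ anchors, so that $n/M\le(\ell e^\Lambda)^{k/2}$. Divide the tokens into $M$ groups, one per anchor, of sizes between $n/(2M)$ and $2n/M$. A group with anchor $a$ and sign $s$ draws its tokens independently from $a+\nu_s$.

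Let $\tau$ be the largest total variation distance between the spike laws of a group under its two signs. If $\Lambda>T$, then $\tau=0$. Otherwise $\ell\ge400\Lambda\ge400$, and
\[
\tau\le\frac{2n}M\tau_1\le\bigl(4\sqrt\ell\,e^{\ell/800}\,2^{-\ell/10}\bigr)^k\le2^{-20}.
\]

\textbf{Step 3 (Two Priors):} Apply Lemma~\ref{lem:code} with $N=M$, and define a prior $\mathcal P_s$ on $\Omega^n$ by drawing the signs from $\lambda_s$. The two resulting laws of the whole spike tensor satisfy
\[
\mathrm{TV}\le\sum_{|A|>M/10}\tau^{|A|}\le2^M2^{-2M}\le\tfrac12 .
\]
Let $X$ and $X'$ lie in the supports of $\mathcal P_0$ and $\mathcal P_1$. Their signs differ on more than $M/10$ groups, which contain at least $n/20$ tokens of $X$. Each of these tokens is at distance at least $h\sqrt{k/10}$ from \emph{every} token of $X'$. Within its own group this follows from Step 1, and tokens of other groups are at distance at least $w\sqrt k$. Hence $W(\mu_X,\mu_{X'})\ge h\sqrt{k/200}$.

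\textbf{Step 4 (The Target):} Let $\phi(X)$ be the minimum of $W(\mu_X,\mu_{X''})$ over $X''$ in the support of $\mathcal P_0$. Let every row of $f(X)$ be $L_1\phi(X)$ times a fixed unit vector. Then $f\in\F(0,L_1)$. Under $\mathcal P_0$ we have $f=0$, and under $\mathcal P_1$ we have $\|f\|_F\ge b:=L_1h\sqrt{nk/200}$.

By Step 3, the test $\|\hat f\|_F\ge b/2$ fails with probability at least $1/4$ under one of the priors. Each failure means $\|\hat f-f(X)\|_F\ge b/2$. The error is therefore at least
\[
b/4\ge cL_1\sqrt{nk/(T\min\{T,\Lambda\})}.\qedhere
\]
\end{proof}

\section{Design Rules}

\begin{theorem}[Timestep Selection Rule]\label{thm:design}
Let $\Omega$ have effective dimension $k$ and size $R$. Put $A_j=L_j\sqrt{nk}/\varepsilon$ for $j=0,1$, and
\[
T^\star=1+A_0^2+A_1+\frac{A_1^2}{\ln\bigl(e+n^{2/k}/(R^2A_1^2)\bigr)},
\]
where the last term is zero if $L_1=0$. If $T\ge CT^\star$, one-head networks achieve error $\varepsilon$ on $\Omega^n$ for all of $\F(L_0,L_1)$. If $\Omega$ is full with an axis-parallel inner cube, then $T\ge cT^\star$ is necessary, even for arbitrary decoders.
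\end{theorem}

\begin{proof}
The case $L_1=0$ is immediate from Theorem~\ref{thm:input}. Otherwise let $H(T)=T\ln(e+n^{2/k}/(R^2T))$ for real $T>0$, so that
\[
\Delta(T)/\varepsilon=A_0/\sqrt T+\max\{A_1/T,\ A_1/\sqrt{H(T)}\}.
\]
Let $T_1$ be the last term of $T^\star$. For $\lambda\ge1$ we have $\ln(e+\lambda u)\le\ln\lambda+\ln(e+u)$. This gives
\[
A_1^2\le H(T_1)\le2A_1^2,\qquad H(\lambda T)\ge\frac{\lambda}{1+\ln\lambda}H(T).
\]
Let $T_2=\max\{A_0^2,A_1,T_1\}$. It follows that $\Delta(T)/\varepsilon$ tends to $0$ as $T/T_2\to\infty$ and to $\infty$ as $T/T_2\to0$, uniformly in all parameters. Theorem~\ref{thm:input} and $T\ge1$ give both claims.
\end{proof}

\textbf{Regimes for pooled targets.} Take $L_0=0$, $R=1$ and $A=A_1\ge2$.
\begin{enumerate}
\item \textbf{Short sequences} ($n^{1/k}\le2A$): the optimal $T$ is $\Theta(A^2)$.
\item \textbf{Intermediate sequences} ($2A\le n^{1/k}\le e^A$): it is $\Theta(A^2/\ln(n^{1/k}/A))$.
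\item \textbf{Long sequences} ($n^{1/k}\ge e^A$): it is $\Theta(A)$.
\end{enumerate}

\section{Discussion}

With unrestricted width, the only obstacle to approximation by a spiking transformer is the noise in its input. An output that depends on its own token inherits that token's noise and obeys the quadratic law. The context is an unordered collection, and its noise can be removed collectively. This helps once $n^{1/k}$ exceeds $R\sqrt T$, that is, once many tokens must share a region of the size of the noise.

\textbf{Limitations.} The networks are exponentially wide and use weights exponentially large in $T$. We make no claim about training and report no experiments. The lower bounds concern independent rate coding of all entries, and do not apply to direct analog input \cite{nguyen}. When $\Lambda>T$, the matching lower bound is proved only for axis-parallel cubes, which have size $R=1$. For other cubes in that range we have only the upper bound on the context term.

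\section{Conclusion}

One spiking attention head attains the best possible worst-case error for every equivariant target. For Lipschitz targets, this gives the exact number of timesteps and the order of the spike count. Separating a token from its context gives a sharper law, governed by the effective dimension $k$ and the ratio $n^{1/k}/(R\sqrt T)$. The smallest width at which these errors can be attained remains open.

\end{document}
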